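# Fixed-rank quantum state tomography beyond the convex barrier, up to a threshold that is exact under hypergraph planted clique

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measurements with any restricted isometry constant $\delta_{2r}<1$ stably determine a rank-$r$ quantum state, but convex programming works only for smaller constants. We ask how large a constant an efficient algorithm can tolerate. For every fixed rank $r$ and isometry order $s\ge 2r$, we define a number $\delta^\star(r,s)$ by a finite-dimensional optimization problem. Below this number, a non-convex algorithm recovers every rank-$r$ state stably, in polynomial time whose exponent depends on $r$, $s$ and the constant. Above it, assuming the hypergraph planted clique conjecture, no polynomial-time algorithm does so for general observables and adversarial noise. We have no closed form for the threshold, but we prove $0.719<\delta^\star(r,2r)<0.745$ and $0.869<\delta^\star(r,4r)<0.875$ for all $r$. The standard convex programs already fail at $5/7$ and $13/15$, respectively. At fixed rank, non-convex recovery therefore provably tolerates worse measurements than these programs do.

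## I. Introduction

Compressed-sensing tomography reconstructs a nearly pure state from few expectation values [2]. Its usual hypothesis is the restricted isometry property (RIP) [3, 4]: the measurements preserve the squared norm of every low-rank matrix up to a factor $1\pm\delta$. If running time is ignored, every $\delta<1$ is good enough, since rank-constrained least squares is then stable.

Efficient methods ask for more. Cai and Zhang [5] proved that nuclear norm minimization succeeds if $\delta_{tr}<\sqrt{1-1/t}$, for $t\ge4/3$, and that no larger constant works for that method at all ranks. The best-known case is $\delta_{2r}<1/\sqrt2$.

Kyrillidis et al. [1] proposed a non-convex alternative, projected factored gradient descent (`ProjFGD`). Their local theory allows any $\delta_{4r}<1$, provided that a good starting point is available. Their initialization is guaranteed to supply one only when $\delta_{4r}$ is of order $10^{-5}$ or less, and they leave open how far this restriction can be weakened. Behind that problem lies a question about all algorithms: for which RIP constants is tomography tractable?

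We answer this question for every fixed rank, except at the threshold itself. The lower bound rests on a standard average-case conjecture.

1. Below an explicitly defined threshold $\delta^\star(r,s)$, a deterministic polynomial-time algorithm achieves stable recovery (Theorem 5). This part is unconditional.
2. Above the threshold, stable recovery from general observables would detect planted cliques in hypergraphs (Theorem 6).
3. For $s=tr$ with integer $t\ge2$, the threshold is strictly larger than a constant at which the standard convex programs fail (Theorem 7).

The two sides match because they concern the same object, which we call a *template*. A template describes measurements that hide part of a state from every statistic of degree at most two. If our algorithm fails, a template appears as a limit of the failing instances. Conversely, every template can be built from a hypergraph with a planted clique, without knowledge of the clique.

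The algorithm is meant to locate the limit of efficient recovery. It is not a practical replacement for `ProjFGD`.

## II. Quantum state tomography setup

Let $\mathbb H_d$ denote the Hermitian $d\times d$ matrices. A sensing map is a linear map $\mathcal M:\mathbb H_d\to\mathbb R^m$, given as a list of $m$ observables. We observe
$$y=\mathcal M(\rho_\star)+e,$$
where $\rho_\star$ is a density matrix of rank at most $r$ and $e$ is arbitrary. The integers $r\ge1$ and $s\ge2r$ are fixed, while $d$ and $m$ grow.

**Definition 1 (RIP).** We write $\delta_s\le\delta$ if every $X\in\mathbb H_d$ of rank at most $s$ satisfies
$$(1-\delta)\|X\|_F^2\le\|\mathcal M(X)\|_2^2\le(1+\delta)\|X\|_F^2 .$$

**Definition 2 (Stable recovery).** An algorithm achieves *stable recovery at $(r,s,\delta)$* if there is a constant $c_0$ with the following property. Given $\mathcal M$ with $\delta_s\le\delta$, data $y$ as above, and $\varepsilon>0$, it returns $\widehat\rho\in\mathbb H_d$ such that
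$$\|\widehat\rho-\rho_\star\|_F\le c_0\|e\|_2+\varepsilon$$
with probability at least $2/3$. The output may have any rank.

Polynomial time means polynomial in $d$, $m$ and $\log(1/\varepsilon)$. We count arithmetic operations, and treat eigendecompositions and matrix exponentials as polynomial-time primitives.

The convex programs of [1, Eqs. (1)–(2)] minimize either the trace or the residual over positive semidefinite (PSD) matrices. The following version of the example in [5] shows where they fail.

**Proposition 3.** For all integers $r\ge1$ and $t\ge2$, there is a map with $\delta_{tr}\le\frac{4t-3}{4t-1}$ under which some rank-$r$ state has the same data as the maximally mixed state.

*Proof.* Take $d=2tr$, a rank-$r$ projector $P$, and $H=P-I/(2t)$. The $tr$ largest squared singular values of $H$ carry a fraction $1-1/(4t-2)$ of $\|H\|_F^2$. Orthogonal projection onto $H^\perp$ therefore keeps at least a fraction $1/(4t-2)$ of the squared norm of any matrix of rank at most $tr$. A multiple of this projection has the stated constant, and it annihilates $P/r-I/d$. ∎

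The two states have equal trace, nuclear norm and residual, so none of these programs can prefer the true one.

## III. Calibrated search algorithm

*Templates.* Consider the space $\mathbb C^a\oplus(\mathbb C^b)^{n+1}$. The first summand is *public* and carries the index $\circ$. The others carry the indices $0,1,\dots,n$, and copy $0$ is *hidden*. A Hermitian matrix $X$ on this space has blocks $X_{\circ\circ}$, $X_{i\circ}\in\mathbb C^{b\times a}$ and $X_{ij}\in\mathbb C^{b\times b}$. All quadratic forms below are forms on real vector spaces.

**Definition 4 (Template).** An *$(r,s,\delta)$-template* consists of integers $0\le a\le2r$ and $1\le b\le r$, and four PSD quadratic forms: $F$ on $\mathbb H_a\times\mathbb H_b$, $B$ on $\mathbb C^{b\times a}$, $C$ on $\mathbb C^{b\times b}$, and $K$ on $\mathbb C^{b\times a}\times\mathbb H_b$. They must satisfy:

(i) $K(g,0)=B(g)$ for all $g$.

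(ii) $K(g_\star,h_\star)=0$ for some $(g_\star,h_\star)\ne0$ with $h_\star\succeq0$.

(iii) For all $n$ and all Hermitian $X$ of rank at most $s$, the quantity
$$Q(X)=F\Big(X_{\circ\circ},\sum_{i\ge0}X_{ii}\Big)+\sum_{i\ge1}B(X_{i\circ})+\sum_{(i,j)\ne(0,0)}C(X_{ij})+K(X_{0\circ},X_{00})\tag{1}$$
lies between $(1-\delta)\|X\|_F^2$ and $(1+\delta)\|X\|_F^2$.

We define
$$\delta^\star(r,s)=\inf\{\delta:\text{ an }(r,s,\delta)\text{-template exists}\}.$$

By (i), the hidden copy differs from the others only through terms in which its index occurs three or four times. By (ii), these terms cancel the signal of one particular state.

*The algorithm.* Each round seeks an orthonormal frame $Z\in\mathbb C^{d\times r}$ for the part of the range of $\rho_\star$ that the current estimate misses. We describe our knowledge of $Z$ by a Gaussian law. Each law determines a bounded number of quadratic polynomials, its *tests*, which are listed in Appendix A.2. A law is *calibrated* if the value of each test at the true $Z$ is close to its mean under that law.

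We cannot check calibration, since $Z$ is unknown. We can, however, list polynomially many laws, one of which is calibrated (Lemma 8).

Below, $\Pi_r$ returns a nearest PSD matrix of rank at most $r$. The set $\mathcal N$ is an $\eta$-net of the ball of radius $2/\sqrt{1-\delta}$ in $\mathbb H_{2r}$.

> **Algorithm 1 (Calibrated search).**
>
> **Input:** $\mathcal M$, $y$, tolerance $\eta$, number of rounds $T$. **Output:** $\rho_T$.
>
> Set $\rho_0=0$. For $j=0,\dots,T-1$:
> 1. Set $\lambda=\|y-\mathcal M(\rho_j)\|_2$. If $\lambda=0$, return $\rho_j$.
> 2. Choose an isometry $U_0\in\mathbb C^{d\times r}$ whose range contains that of $\rho_j$.
> 3. Compute the list of Gaussian laws of Lemma 8.
> 4. For each law, with mean $\bar Z$, put $U=[U_0,\bar Z]$. Form the candidates $\Pi_r(\rho_j+\lambda U\Gamma U^\dagger)$ for $\Gamma\in\mathcal N$.
> 5. Let $\rho_{j+1}$ have the least residual among $\rho_j$ and all candidates.

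### A. Theoretical guarantees and initialization

**Theorem 5 (Recovery below the threshold).** Fix $r$, $s\ge2r$ and $\delta<\delta^\star(r,s)$. There are $\eta,c_0>0$, depending only on $(r,s,\delta)$, such that whenever $\delta_s\le\delta$, Algorithm 1 satisfies
$$\|\rho_T-\rho_\star\|_F\le c_0\big(\|e\|_2+2^{-T}\big).$$
Each round takes time polynomial in $d$ and $m$.

No starting point is needed, and nothing depends on the spectrum of $\rho_\star$. The exponent of the polynomial depends on $(r,s,\delta)$. We obtain $\eta$ by compactness and give no bound on it.

Theorem 5 also initializes `ProjFGD`. Suppose that the data are noiseless, that $\delta_{4r}\le\delta<\delta^\star(r,4r)$, and that $\rho_\star$ has $r$-th eigenvalue $\lambda_r>0$. By [10, Lemma 5.4], suitably aligned factors of $\rho_T$ and $\rho_\star$ are at distance $O(\|\rho_T-\rho_\star\|_F/\sqrt{\lambda_r})$. Hence $O(1+\log(1/\lambda_r))$ rounds reach the neighborhood required in [1].

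### B. Optimality

We use the hypergraph planted clique conjecture [6–8].

**Assumption 1.** Fix $p\ge3$ and $0<c<1/2$. Draw a $p$-uniform hypergraph on $N$ vertices by including each hyperedge independently with probability $1/2$. No randomized polynomial-time algorithm distinguishes it, with error probabilities tending to zero, from the same hypergraph with a clique planted on $\lceil N^{1/2-c}\rceil$ random vertices.

**Theorem 6 (Hardness above the threshold).** Fix $r$, $s\ge2r$ and $\delta^\star(r,s)<\delta<1$. Under Assumption 1, no randomized polynomial-time algorithm achieves stable recovery at $(r,s,\delta)$.

In this range the data determine the state stably, and only the computation is out of reach. The hard instances use general observables and small nonzero noise.

### C. Location of the threshold

**Theorem 7.** The number $\delta^\star(r,s)$ is algebraic, computable, and less than one. Let $t\ge2$ be an integer and $\sigma=\sqrt{1-1/t}$. For every $r$,
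$$\frac{4t-3}{4t-1}<\delta^\star(r,tr)\le\frac{1+\sigma}{3-\sigma}.\tag{2}$$
For $r=1$ the second inequality is strict. Moreover, $\delta^\star(r,2r)>0.719$ and $\delta^\star(r,4r)>0.869$.

| Order | Convex guarantee [5] | Convex failure (Prop. 3) | Algorithm 1 succeeds | Hard under Assumption 1 |
|---|---|---|---|---|
| $2r$ | $\delta<0.7071\ldots$ | $\delta=0.7142\ldots$ | $\delta\le0.719$ | $\delta\ge0.745$ |
| $4r$ | $\delta<0.8660\ldots$ | $\delta=0.8666\ldots$ | $\delta\le0.869$ | $\delta\ge0.875$ |

In terms of the condition number $(1+\delta)/(1-\delta)$, the threshold lies strictly between $4t-2$ and $4t-1$.

The upper bound in (2) comes from a template that hides the entire state. For pure states, making a small part of the state public lowers the constant further. The closed form in (2) is therefore not the threshold in general.

## IV. Related work

The closest algorithmic result is that of Cai and Zhang [5]. It holds at all ranks in uniformly polynomial time, whereas ours fixes the rank. Their constant also governs the matrix LASSO; see [12, 13]. Our lower bound in Theorem 7 follows their method of comparing the upper and lower RIP inequalities on related test matrices. For the exactly parameterized factored problem, spurious local minima are absent below $\delta_{2r}=1/2$ and can occur from that value on [11]. We know of no earlier polynomial-time guarantee for stable recovery beyond the constant of Proposition 3.

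Several hardness results concern nearby tasks. Koiran and Zouzias [14] treat the certification of RIP, while we take RIP as a promise. References [15, 16] derive hardness of sparse regression from negatively spiked sparse PCA. Our instances also contain a negative spike, which we construct from positive ones while controlling the RIP constant. Lin, Mirrokni and Woodruff [17] show, under a small-set expansion hypothesis, that output sparsity in sparse least squares cannot scale with a sublinear power of the restricted condition number. None of these works identifies a critical RIP constant.

Turning the failure of one algorithm into a matching hardness result follows Raghavendra [18], although the constructions differ. Lemma 8 combines matrix multiplicative weights [19], used for tomography in [20], with the boosting argument behind regularity and outcome indistinguishability [21, 22]. Reweighting moments to find a rank-one matrix appears in [23]. Lemma 10 is a discrete form of the fact that the identity minus Hardy's averaging operator is a partial isometry [24].

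## V. Summary and conclusions

At each fixed rank, and under Assumption 1, one finite-dimensional problem separates the RIP constants that allow efficient stable tomography from those that do not. Unconditionally, efficient recovery extends strictly past the standard convex programs for the orders $s=tr$.

Several questions remain open. We do not know the exact numerical value of $\delta^\star$, or what happens at $\delta=\delta^\star$. Our running time is not polynomial when the rank grows with the dimension. Finally, Theorem 6 does not cover noiseless data or maps made only of Pauli observables, and either restriction might raise the threshold.

## Appendix A: Theory

**Notation.** Unmarked norms are Euclidean or Frobenius norms, and inner products are real. In this appendix, $O(\cdot)$ hides constants depending only on $(r,s,\delta)$ and on fixed test parameters, never on $d$ or $m$. RIP implies $\|\mathcal M(Y)\|\le\sqrt2\|Y\|_*$ for all Hermitian $Y$, where $\|\cdot\|_*$ is the nuclear norm. We assume $d\ge2r$. For smaller $d$, take $U=I$ and a net in $\mathbb H_d$; no search is then needed.

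### 1. Calibration

A *test* on $\mathbb R^N$ is a polynomial $\varphi(w)=(1,w)^\top\Phi\,(1,w)$, where $\Phi$ is symmetric and $\|\Phi\|_{\rm op}\le1$.

**Lemma 8.** Fix $q$ and $0<\eta\le1/6$. Suppose that a polynomial-time rule assigns at most $q$ tests to each Gaussian law on $\mathbb R^N$ with $\mathbb E\|w\|^2\le2$. In polynomial time one can list such laws so that, for every unit vector $z$, some listed law satisfies
$$|\varphi(z)-\mathbb E\varphi(w)|\le8\eta$$
for all of its own tests.

*Proof.* Build a tree of symmetric matrices $H$ of order $N+1$, with root $0$. At a node, put $\Omega=e^H/\operatorname{Tr}e^H$.

- If $|\Omega_{00}-1/2|>\eta$, the children are $H\pm\eta e_0e_0^\top$.
- Otherwise, list the Gaussian law with $\mathbb E(1,w)(1,w)^\top=\Omega/\Omega_{00}$. It has $\mathbb E\|w\|^2\le2$. The children are $H\pm\eta\Phi$, as $\Phi$ ranges over its tests.

Stop at depth $\lceil4\eta^{-2}\log(N+1)\rceil$. The tree has polynomial size.

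Let $\zeta=(1,z)/\sqrt2$. At a node of the second kind,
$$|\varphi(z)-\mathbb E\varphi(w)|\le2|\zeta^\top\Phi\zeta-\operatorname{Tr}\Omega\Phi|+6\eta .$$
So any node that does not give the desired law has a child $H+\eta\Phi'$ with $\zeta^\top\Phi'\zeta-\operatorname{Tr}\Omega\Phi'>\eta$.

The potential $\log\operatorname{Tr}e^H-\zeta^\top H\zeta$ is nonnegative and starts at $\log(N+1)$. By the Golden–Thompson inequality and $e^x\le1+x+\frac34x^2$ on $[-1,1]$,
$$\log\operatorname{Tr}e^{H+\eta\Phi'}\le\log\operatorname{Tr}e^H+\eta\operatorname{Tr}\Omega\Phi'+\tfrac34\eta^2 .$$
Moving to that child lowers the potential by more than $\eta^2/4$. This cannot continue to the full depth. ∎

### 2. The tests

Identify $\mathbb C^{d\times r}$ with $\mathbb R^{2dr}$, and rescale Lemma 8 so that it applies to isometries $Z$, which have norm $\sqrt r$. Fix a round, and put $\bar y=(y-\mathcal M(\rho_j))/\lambda$.

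For a law with mean $\bar Z$ and covariance $\Sigma$, let $U=[U_0,\bar Z]$. Let $V,V'$ be independent centered Gaussians with covariance $\Sigma$. For $P\in\mathbb H_{2r}$, $h\in\mathbb H_r$, $g\in\mathbb C^{r\times2r}$ and $Y\in\mathbb C^{r\times r}$, define
$$\begin{aligned}
f(P,h)&=\mathcal M(UPU^\dagger+\mathbb E\,VhV^\dagger),\\
\ell_g(v)&=\mathcal M(vgU^\dagger+Ug^\dagger v^\dagger),\\
\beta_Y(v,v')&=\tfrac12\mathcal M(vYv'^\dagger+v'Y^\dagger v^\dagger),\\
\phi_{g,h}(v)&=\ell_g(v)+\mathcal M(vhv^\dagger-\mathbb E\,VhV^\dagger).
\end{aligned}$$
The tests are the following polynomials in $v=Z-\bar Z$.

- **(T1)** $\langle\xi,v\rangle$ and $\langle\xi,v\rangle^2$, where $\xi$ is a top unit eigenvector of $\Sigma$.
- **(T2)** The real and imaginary parts of the entries of $U^\dagger v$ and $v^\dagger v$.
- **(T3)** $\langle\bar y,\phi_{g,h}(v)\rangle$ and $\langle f(P,h'),\phi_{g,h}(v)\rangle$.
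- **(T4)** $\|\ell_g(v)\|^2$ and $\mathbb E_V\|\ell_g(V)+2\beta_Y(v,V)\|^2$.

Each has degree at most two, is computable in polynomial time, and is $O(1)$ on the ball $\|Z\|\le\sqrt r$. Dividing by a constant makes it a test in the sense of Lemma 8.

The expressions in (T3) and (T4) are linear or quadratic in the joint parameter $(P,h,h',g,Y)$. We let this parameter range over a fixed basis and its pairwise sums. By polarization, calibration with error $O(\eta)$ then extends to all bounded parameters.

### 3. Proof of Theorem 5

**Lemma 9 (One round).** Let $\delta<\delta^\star(r,s)$. For all sufficiently small $\eta$, depending only on $(r,s,\delta)$, every round with $\|e\|\le\eta\lambda$ ends with residual at most $\lambda/2$.

The residual never increases, and it starts at $\|y\|\le\sqrt2+\|e\|$. By Lemma 9, after $T$ rounds it is at most $\max\{\|e\|/\eta,\,2^{-T}\|y\|\}$. Applying RIP to $\rho_T-\rho_\star$ proves Theorem 5. ∎

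### 4. Proof of Lemma 9

Suppose that there are failing rounds along a sequence $\eta\to0$. The dimensions, maps and states may vary along the sequence. We construct an $(r,s,\delta)$-template, which contradicts $\delta<\delta^\star(r,s)$.

*Step 1: the unexplained error.* Choose an isometry $Z$ with $U_0^\dagger Z=0$ such that the range of $[U_0,Z]$ contains that of $\rho_\star$. Write
$$(\rho_\star-\rho_j)/\lambda=[U_0,Z]\,\Gamma\,[U_0,Z]^\dagger .$$
RIP gives $\|\Gamma\|\le2/\sqrt{1-\delta}$. Also $\Gamma_{22}=Z^\dagger\rho_\star Z/\lambda\succeq0$.

Take a listed law that is calibrated for $Z$. Put $V_0=Z-\bar Z$, $g_0=[\Gamma_{21},\Gamma_{22}]$ and $h_0=\Gamma_{22}$. Then
$$(\rho_\star-\rho_j)/\lambda=U\Gamma U^\dagger+E,\qquad E=V_0g_0U^\dagger+Ug_0^\dagger V_0^\dagger+V_0h_0V_0^\dagger .\tag{3}$$
The projection $\Pi_r$ at most doubles the distance to $\rho_\star$. Some candidate therefore has residual at most $\lambda(2\sqrt2\|E\|+O(\eta))$. Since the round fails, $\|E\|\ge1/8$ for small $\eta$.

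*Step 2: an approximately orthogonal frame.* Fix $n$. Let $V_1,\dots,V_n$ be independent copies of $V$, and set $W=[U,V_0,V_1,\dots,V_n]$.

By (T1), $\langle\xi,V_0\rangle=O(\eta)$ and $\|\Sigma\|_{\rm op}=\langle\xi,V_0\rangle^2+O(\eta)=O(\eta)$. Since $\operatorname{Tr}\Sigma=O(1)$, every entry of $W^\dagger W$ has variance $O(\eta)$. By (T2), $U^\dagger V_0=O(\eta)$ and $V_0^\dagger V_0=\mathbb E V^\dagger V+O(\eta)$. Along a subsequence, therefore,
$$W^\dagger W\to G=G_\circ\oplus G_1\oplus\dots\oplus G_1\tag{4}$$
in mean square, where $G_\circ=\lim U^\dagger U$ and $G_1=\lim V_0^\dagger V_0$.

*Step 3: the forms.* Define
$$\begin{aligned}
F(P,h)&=\|f(P,h)\|^2,& B(g)&=\mathbb E\|\ell_g(V)\|^2,\\
C(Y)&=2\,\mathbb E\|\beta_Y(V,V')\|^2,& K(g,h)&=\|\phi_{g,h}(V_0)\|^2 .
\end{aligned}$$
These forms are PSD and uniformly bounded, and $C(Y^\dagger)=C(Y)$. Pass to a subsequence along which they and $\Gamma$ converge.

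For a fixed Hermitian block matrix $X$,
$$\begin{aligned}
\mathcal M(WXW^\dagger)={}&f\Big(X_{\circ\circ},\sum_{i\ge0}X_{ii}\Big)+\phi_{X_{0\circ},X_{00}}(V_0)\\
&+\sum_{i\ge1}\big[\ell_{X_{i\circ}}(V_i)+2\beta_{X_{0i}}(V_0,V_i)\big]\\
&+\sum_{i,j\ge1}\big[\beta_{X_{ij}}(V_i,V_j)-\mathbb E\beta_{X_{ij}}(V_i,V_j)\big].
\end{aligned}$$
The three lines are Gaussian chaoses of degrees zero, one and two, so they are orthogonal in $L^2$. We compute their mean squares in turn.

- By (T3), the two terms of the first line have inner product $O(\eta)$.
- The summands of the second line are independent and centered. By (T4), the $i$-th has mean square $B(X_{i\circ})+2C(X_{0i})+O(\eta)$.
- By Wick's formula, the third line has mean square $\sum_{i,j\ge1}C(X_{ij})$.

Thus $\mathbb E\|\mathcal M(WXW^\dagger)\|^2=Q(X)+O(\eta)$, with $Q$ as in (1).

If $X$ has rank at most $s$, so does $WXW^\dagger$. Apply RIP, take expectations, and use (4). The limiting forms satisfy
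$$(1-\delta)\|G^{1/2}XG^{1/2}\|^2\le Q(X)\le(1+\delta)\|G^{1/2}XG^{1/2}\|^2 .\tag{5}$$
By (T4), they also satisfy $K(g,0)=B(g)$.

Applying $\mathcal M$ to (3) gives
$$\phi_{g_0,h_0}(V_0)=\bar y-e/\lambda-f(\Gamma,h_0).$$
Take the inner product with $\phi_{g_0,h_0}(V_0)$. By (T3) and $\|e\|\le\eta\lambda$, we get $K(g_0,h_0)=O(\eta)$. In the limit, $K(g_0,h_0)=0$.

*Step 4: normalization.* Let $a$ and $b$ be the ranks of $G_\circ$ and $G_1$. For $\nu\in\{\circ,1\}$, choose $R_\nu$ whose columns form a basis of the range of $G_\nu$, with $R_\nu^\dagger G_\nu R_\nu=I$. Replace $U$ by $UR_\circ$ and every $V_i$ by $V_iR_1$. This is a fixed linear substitution in the forms. It preserves condition (i) and turns (5) into condition (iii).

Using the limiting values of $g_0$ and $h_0$, put
$$g_\star=R_1^\dagger G_1g_0G_\circ R_\circ,\qquad h_\star=R_1^\dagger G_1h_0G_1R_1\succeq0 .$$
The matrix $R_\nu R_\nu^\dagger G_\nu$ is the projector onto the range of $G_\nu$. By (4), multiplying $U$ or $V_i$ on the right by the corresponding projector changes it by $o(1)$ in mean square. Hence the new form $K$ vanishes at $(g_\star,h_\star)$. Finally,
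$$2\|g_\star\|^2+\|h_\star\|^2=\lim\|E\|^2\ge1/64 .$$
So $b\ge1$, and condition (ii) holds. ∎

## Appendix B: Hardness

Fix an $(r,s,\delta')$-template with $\delta'<\delta$, and suppose that an algorithm achieves stable recovery with constant $c_0$. Let $0<\omega\le1/2$ be a small constant, to be chosen last. In this appendix, $O(\cdot)$ depends only on the template, $s$ and $c_0$. The symbol $o(1)$ refers to $N\to\infty$ with $\omega$ fixed.

### 1. Cancelling a vector by lowering its degree

Let $J=\lceil\omega^{-2}\rceil$. For a unit vector $z\in\mathbb R^N$, define
$$\mathbb R^D=\bigoplus_{j=1}^J(\mathbb R^N)^{\otimes(J+j)},\qquad \psi=J^{-1/2}\bigoplus_{j=1}^J z^{\otimes(J+j)},\qquad v=\psi\otimes\psi .$$
For $x\in\mathbb R^D\otimes\mathbb R^D$, let $x_n$ be its component on the pairs of summands $(i,j)$ with $i+j=n$. Put
$$a_n=\sum_{n'>n}\langle v_{n'},x\rangle,\qquad S_n=\omega+\sum_{n'>n}\|v_{n'}\|^2,\qquad (Lx)_n=\frac{a_n}{S_n}\,v_n .$$
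The linear map $L$ strictly lowers $n$.

**Lemma 10.** For every $x$,
$$0\le\|(I-L)x\|^2-\big(\|x\|^2-\langle v,x\rangle^2\big)\le4\omega\|x\|^2 .$$

*Proof.* Let $x'=(I-L)x$. Expanding squares gives
$$\|x_n'\|^2=\|x_n\|^2-\Big(\frac{a_{n-1}^2}{S_{n-1}}-\frac{a_n^2}{S_n}\Big)+\frac{\langle v_n,x'_n\rangle^2}{S_{n-1}} .$$
Sum over $n=2,\dots,2J$. The terms in parentheses telescope to $\langle v,x\rangle^2/(1+\omega)$. Since $\|v_n\|^2\le1/J\le\omega^2$ and $S_{n-1}\ge\omega$, the last terms sum to a number between $0$ and $\omega\|x'\|^2$. Rearranging gives both bounds. ∎

### 2. Building the maps from a hypergraph

Take $p=8J$ and $c=1/(4p)$ in Assumption 1. The reduction tries every tuple of distinct *anchor* vertices $w_1,\dots,w_p$. In the planted case, condition on the clique and consider one fixed tuple inside it. Let $N$ and $k$ now count the non-anchor vertices and the non-anchor clique vertices. Let $z$ be the indicator of the latter, divided by $\sqrt k$.

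For $2\le q\le p$, define a tensor $A_q$ on the non-anchor vertices. Its entry at $(u_1,\dots,u_q)$ is $0$ if two indices coincide. Otherwise it is $+1$ or $-1$ according to whether $\{u_1,\dots,u_q,w_1,\dots,w_{p-q}\}$ is a hyperedge.

**Lemma 11.** Let $R=\psi v^\top$. In polynomial time one can compute linear maps $\widetilde L$ and $\widetilde R$ such that, with probability $1-o(1)$,
$$\|(\widetilde L-L)x\|+\|(\widetilde R-R)x\|\le o(1)\,\|x\|_*$$
for all $x$, viewed as real $D\times D$ matrices.

*Proof.* Each block of $L$ or $R$ is a known multiple of $z^{\otimes q}$. Its indices form two input groups and one output group, of sizes $q_1+q_2+q_3=q\le p$.

In every nonzero block, each $q_i$ is smaller than the sum of the other two. For the output group of $L$, this holds because $L$ lowers $n$. In all other cases it holds because the summands of $\mathbb R^D$ have degrees in $(J,2J]$. Hence $\max_iq_i\le(q-1)/2$.

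Replace $z^{\otimes q}$ by $k^{-q/2}A_q$ in each block. We have
$$k^{-q/2}A_q=z^{\otimes q}+\Delta+k^{-q/2}\Xi .$$
Here $\Delta$ accounts for repeated clique indices, and $\|\Delta\|\le q/\sqrt k$. The symmetric tensor $\Xi$ carries independent signs on the $q$-sets not contained in the clique.

The inner product of $\Xi$ with a fixed unit tensor is sub-Gaussian with variance proxy at most $q!$. Take $1/4$-nets of the unit spheres of the three groups, of sizes at most $9^{N^{q_i}}$. A union bound shows that, with probability $1-o(1)$, the trilinear norm of $\Xi$ is at most $c_qN^{(q-1)/4}$, where $c_q$ depends only on $q$. After division by $k^{q/2}$, this is at most a constant times $N^{-1/8}$.

There are boundedly many blocks, so the errors are uniformly $o(1)$ on unit rank-one inputs. The singular value decomposition of $x$ completes the proof. ∎

### 3. Proof of Theorem 6

*The sensing map.* Apply condition (iii) to a matrix whose only nonzero blocks are $X_{1\circ}$ and its adjoint. It has rank at most $2b\le s$, so $B$ is positive definite. Completing the square and using (i), we can write
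$$K(g,h)=B(g-\Theta h)+K'(h),$$
with $\Theta$ real-linear and $K'$ PSD. Then $g_\star=\Theta h_\star$, $K'(h_\star)=0$ and $h_\star\ne0$. Extend $\Theta$ and $K'$ to all $b\times b$ matrices by first taking the Hermitian part.

Work on $\mathbb C^a\oplus(\mathbb C^b)^D$, whose dimension is polynomial in $N$. For Hermitian $X$, put
$$X^{(1)}=\sum_ie_i\otimes X_{i\circ},\qquad X^{(2)}=\sum_{i,j}e_i\otimes e_j\otimes X_{ij}.$$
For a PSD form such as $B$, write $\sqrt B$ for a linear map with $\|\sqrt B\,g\|^2=B(g)$. Define $\mathcal M(X)$ to have the four components
$$\begin{gathered}
\sqrt F\Big(X_{\circ\circ},\sum_iX_{ii}\Big),\qquad (I\otimes\sqrt B)\big(X^{(1)}-(\widetilde R\otimes\Theta)X^{(2)}\big),\\
(\widetilde R\otimes\sqrt{K'})X^{(2)},\qquad \big((I-\widetilde L)\otimes\sqrt C\big)X^{(2)} .
\end{gathered}$$

*RIP.* Let $X$ have rank at most $s$. The real and imaginary parts of each $D\times D$ slice of $X^{(2)}$ have nuclear norm at most $\sqrt{2s}\|X\|$. By Lemma 11, removing the tildes changes $\mathcal M(X)$ by $o(1)\|X\|$.

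Put $g=\sum_i\psi_iX_{i\circ}$ and $h=\sum_{i,j}\psi_i\psi_jX_{ij}$. By Lemma 10, up to an error $(O(\omega)+o(1))\|X\|^2$, the value $\|\mathcal M(X)\|^2$ equals
$$F\Big(X_{\circ\circ},\sum_iX_{ii}\Big)+\sum_iB(X_{i\circ})-B(g)+\sum_{i,j}C(X_{ij})-C(h)+K(g,h).$$
The three sums are invariant under real orthogonal changes of basis in $\mathbb R^D$. In a basis whose zeroth vector is $\psi$, the expression is exactly (1). Thus $\delta_s\le\delta$ for small $\omega$ and large $N$.

*The data.* Put $h_\omega=h_\star+\omega I$, and define $X_\star$ by the blocks
$$(X_\star)_{\circ\circ}=g_\star^\dagger h_\omega^{-1}g_\star,\qquad (X_\star)_{i\circ}=\psi_ig_\star,\qquad (X_\star)_{ij}=\psi_i\psi_jh_\omega .$$
This matrix is PSD of rank $b$. Its trace and the first component of $\mathcal M(X_\star)$ do not depend on $\psi$, so the reduction knows them. Let $y$ have this first component and zeros elsewhere.

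The second and third components of $\mathcal M(X_\star)$ have norm $O(\omega)+o(1)$. The fourth has norm $O(\sqrt\omega)+o(1)$, by Lemma 10 with $x=v$. So $y$ is a data vector for $X_\star$ with noise $O(\sqrt\omega)+o(1)$.

Run the algorithm on $y/\operatorname{Tr}X_\star$ with $\varepsilon=\omega/\operatorname{Tr}X_\star$, and rescale its output. With probability at least $2/3$, we obtain $\widehat X$ with $\|\widehat X-X_\star\|=O(\sqrt\omega)+o(1)$. Repeating $N$ times makes at least one run succeed with probability $1-o(1)$.

*Detection.* The matrix $(\operatorname{Re}\operatorname{Tr}\widehat X_{ij})_{ij}$ is within $O(\sqrt\omega)+o(1)$ of $(\operatorname{Tr}h_\omega)\psi\psi^\top$, and $\operatorname{Tr}h_\omega\ge\operatorname{Tr}h_\star>0$. Fix $\omega$ so small that its top unit eigenvector $\widehat\psi$ is within $1/10$ of $\psi$, up to sign.

For some $j$, the component $\sqrt J\,\widehat\psi_j$ is then within $1/10$ of $z^{\otimes(J+j)}$. Give each vertex $u$ a weight equal to the norm of the slice of this component with first index $u$. The weight vector is within $1/10$ of $z$.

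Select the $k$ heaviest vertices. Pair each missed clique vertex with a selected non-clique vertex. Each pair contributes at least $1/(2k)$ to the squared distance, so at most $k/50$ clique vertices are missed. The selected set therefore has edge density above $3/4$ in the graph encoded by $A_2$.

The reduction accepts if it finds such a set for any anchor tuple, run and $j$. It stops any run that exceeds the algorithm's polynomial time bound. In the planted case it accepts with probability $1-o(1)$. Without a planted clique, such a set exists with probability at most $(N+p)^{p+k}e^{-\Omega(k^2)}=o(1)$. This contradicts Assumption 1. ∎

## Appendix C: Proof of Theorem 7

### 1. Computability

The form (1) is invariant under real rotations of the indices $1,\dots,n$. The range of a rank-$s$ matrix involves at most $2rs$ real directions in $\mathbb R^n$, so it suffices to impose (iii) for $n=2rs$. The set of admissible $\delta$ is thus defined by a first-order formula over the reals with rational coefficients. By quantifier elimination [9], its infimum is a computable algebraic number.

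A template for a larger order is also one for a smaller order. Hence $\delta^\star(r,s)<1$ follows from (2).

### 2. Lower bounds

Take an $(r,tr,\delta)$-template with $\delta<1$. Write $(g,h)=(g_\star,h_\star)$ and $\kappa=(1+\delta)/(1-\delta)$. Abbreviate $F=F(0,h)$, $B=B(g)$ and $C=C(h)$. We use three test matrices, whose unspecified blocks are zero or determined by Hermitian symmetry.

First take $X_{11}=\dots=X_{tt}=h$. This gives
$$tF+C\le(1+\delta)\|h\|^2 .\tag{6}$$

Next take $X_{0\circ}=(1-\alpha)g$ and $X_{00}=-\alpha h$. This matrix has rank at most $2r$. Since $(g,h)$ lies in the kernel of $K$, its $K$-term equals $K(g,0)=B$. Hence
$$\alpha^2F+B\le(1+\delta)\big(\alpha^2\|h\|^2+2(1-\alpha)^2\|g\|^2\big).\tag{7}$$

Finally, for $\gamma,\gamma'>0$, take
$$X_{0\circ}=g,\quad X_{00}=h,\quad X_{1\circ}=\sqrt\gamma\,g,\quad X_{11}=-\gamma h,\quad X_{ii}=-\gamma'h\quad(2\le i<t).$$
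If $h$ is invertible, the Schur complement in the public block is zero, so the rank is at most $tr$. For singular $h$, replace $h$ by $h+\epsilon I$ and let $\epsilon\to0$. Put $w=\gamma^2+(t-2)\gamma'^2$ and $\tau=1-\gamma-(t-2)\gamma'$. Then
$$(1-\delta)\big((1+w)\|h\|^2+2(1+\gamma)\|g\|^2\big)\le\tau^2F+\gamma B+wC .\tag{8}$$

If $\tau^2\le tw+\gamma\alpha^2$, we can bound the right side of (8) by $w$ times (6) plus $\gamma$ times (7). Comparing coefficients gives
$$\kappa\ge\min\Big\{\frac{1+w}{w+\gamma\alpha^2},\ \frac{1+\gamma}{\gamma(1-\alpha)^2}\Big\}.$$
The following choices satisfy the condition on $\tau$.

- For $t=2$, take $\gamma=0.406$ and $\alpha=1/4$. Then $\kappa\ge6.12$, so $\delta\ge0.7191>5/7$.
- For $t=4$, take $\gamma=0.09$, $\gamma'=0.1821$ and $\alpha=0.08$. Then $\kappa\ge14.3$, so $\delta\ge0.8692$.

For general $t\ge3$, take $\alpha=0$ and $(t-2)\gamma'^2=\gamma-\gamma^2$. Then $w=\gamma$, and the bound reads $\kappa\ge1+1/\gamma$. At $\gamma=1/(4t-3)$, the condition on $\tau$ becomes
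$$4t-4\le2\sqrt{(t-1)(t-2)}+\sqrt{t(4t-3)} .$$
This is strict at $t=3$, and the right side has derivative greater than $4$. So it is strict for all $t\ge3$, and a slightly smaller $\gamma$, depending only on $t$, is admissible. This proves the first inequality in (2).

### 3. Upper bound

Let $P$ be a rank-$r$ projector. For $c>0$, put $\theta=1/(t(1+c))$ and $\nu=c/(1-\theta)$. If $X$ has rank at most $s=tr$, von Neumann's trace inequality gives
$$\langle P-\theta I,X\rangle^2\le r(1-2\theta+t\theta^2)\|X\|^2 .$$
By Cauchy–Schwarz, for every real $\xi$,
$$\frac\nu r\big(\langle P-\theta I,X\rangle+\theta\xi\big)^2\le c\|X\|^2+\frac{\xi^2}{s}.\tag{9}$$
At $c=\sigma$ we have $\theta=1-\sigma$ and $\nu=1$.

Take $a=0$, $b=r$, and
$$F(h)=(\operatorname{Tr}h)^2/s,\qquad C(Y)=\|Y\|^2,\qquad K(h)=\|h\|^2-(\operatorname{Tr}h)^2/r .$$
Then $K(I)=0$. With $P$ the projector onto the hidden copy,
$$Q(X)=\|X\|^2-\langle P,X\rangle^2/r+(\operatorname{Tr}X)^2/s .$$
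By (9) with $\xi=\operatorname{Tr}X$, and since $(\operatorname{Tr}X)^2\le s\|X\|^2$, we have $(1-\sigma)\|X\|^2\le Q(X)\le2\|X\|^2$. Rescaling gives the second inequality in (2).

### 4. Strictness for pure states

Take $r=a=b=1$, and write $x=X_{\circ\circ}$, $g=X_{0\circ}$ and $h=X_{00}$. Fix $k$ with $t(1+\sigma)/2<k<t$. Let $q>0$ be small and $c$ close to $\sigma$, with $\theta$ and $\nu$ as in (9). Implied constants now depend only on $t$ and $k$.

*Construction.* Obtain $X'$ from $X$ by multiplying the public row and the public column by $\sqrt{1+kq}$. Set
$$\beta=2\sqrt{q(1-q)(1+kq)},\qquad \ell=(1-q)h+\beta\operatorname{Re}g,\qquad \xi=\operatorname{Tr}X'-\frac q\theta X'_{\circ\circ}.$$
If $P$ projects onto $\sqrt q\,e_\circ+\sqrt{1-q}\,e_0$, then $\ell=\langle P-\theta I,X'\rangle+\theta\xi$. By (9), on matrices of rank at most $t$,
$$\widetilde Q(X):=(1-c)\|X\|^2+c\|X'\|^2+\xi^2/t-\nu\ell^2\ \ge\ (1-c)\|X\|^2 .$$

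The form $\widetilde Q$ has the shape (1), with $F$ PSD, $C(Y)=|Y|^2$, $B(g)=2(1+ckq)|g|^2$, and hidden term $B(g)+h^2-\nu\ell^2$. This last term is PSD and singular exactly when
$$\nu\Big[(1-q)^2+2q(1-q)\frac{1+kq}{1+ckq}\Big]=1 .\tag{10}$$
The bracket equals $1+(2(1-c)k-1)q^2+O(q^3)$, and $2(1-\sigma)k>1$. At $c=\sigma$ we have $\nu=1$ and $d\nu/dc>0$. By the implicit function theorem, (10) has a solution $c=\sigma-c_1q^2+O(q^3)$ with $c_1>0$.

The kernel of the hidden term is then spanned by $(g_\star,1)$, with $g_\star$ real and $O(\sqrt q)$. Define
$$Q(X)=\widetilde Q(X)+\nu\beta^2(\operatorname{Re}g-g_\star h)^2 .$$
This form satisfies conditions (i) and (ii), and $Q(X)\ge(1-c)\|X\|^2$ with $1-c>1-\sigma$. It remains to show that $Q(X)\le2\|X\|^2$.

*Upper estimate.* Let $\|X\|=1$, and let $\Pi$ be a rank-$t$ projector whose range contains that of $X$. Write $X=(\tau/t)\Pi+Y$, where $\tau=\operatorname{Tr}X$. Put $u=\|Y\|$ and $\pi=\Pi_{\circ\circ}$, so that $\tau^2/t=1-u^2$.

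Both $(X^2)_{\circ\circ}$ and $\tau x/t$ equal $\pi/t+O(u\pi)$. Moreover,
$$\|X'\|^2=1+2kq(X^2)_{\circ\circ}+k^2q^2x^2,\qquad \xi=\tau+(k-1/\theta)qx+O(q^2\pi).$$
Substituting gives
$$2-Q(X)=u^2+(1+O(q))h^2+\frac{2(1+c)(t-k)}{t}\,q\pi+O\big(qu\pi+q^2\pi+\sqrt q\,|g||h|\big).$$
Also $|g|^2\le\pi(X^2)_{00}=O(\pi(|h|+u))$.

If $|h|+u$ is below a sufficiently small constant, the error is absorbed by the terms in $h^2$ and $q\pi$. Otherwise the error is $O(\sqrt q)$, and for small $q$ it is absorbed by the terms in $u^2$ and $h^2$. In both cases $Q(X)\le2$. Rescaling yields
$$\delta^\star(1,t)\le\frac{1+c}{3-c}<\frac{1+\sigma}{3-\sigma}.$$
∎

## References

[1] A. Kyrillidis, A. Kalev, D. Park, S. Bhojanapalli, C. Caramanis and S. Sanghavi, Provable quantum state tomography via non-convex methods, arXiv:1711.02524 (2017).

[2] D. Gross, Y.-K. Liu, S. Flammia, S. Becker and J. Eisert, Quantum state tomography via compressed sensing, Phys. Rev. Lett. 105, 150401 (2010).

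[3] Y.-K. Liu, Universal low-rank matrix recovery from Pauli measurements, NIPS (2011).

[4] B. Recht, M. Fazel and P. Parrilo, Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization, SIAM Rev. 52, 471 (2010).

[5] T. T. Cai and A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, IEEE Trans. Inf. Theory 60, 122 (2014).

[6] A. Zhang and D. Xia, Tensor SVD: statistical and computational limits, IEEE Trans. Inf. Theory 64, 7311 (2018).

[7] Y. Luo and A. Zhang, Open problem: average-case hardness of hypergraphic planted clique detection, COLT (2020).

[8] M. Brennan and G. Bresler, Reducibility and statistical-computational gaps from secret leakage, COLT (2020).

[9] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry* (Springer, 2006).

[10] S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi and B. Recht, Low-rank solutions of linear matrix equations via Procrustes flow, ICML (2016).

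[11] R. Y. Zhang, Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization, arXiv:2207.01789 (2022).

[12] A. D. McRae and R. Y. Zhang, Sharp recovery and landscape guarantees for the nonconvex matrix LASSO, arXiv:2604.19381 (2026).

[13] R. Y. Zhang, Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO, arXiv:2608.29018 (2026).

[14] P. Koiran and A. Zouzias, Hidden cliques and the certification of the restricted isometry property, IEEE Trans. Inf. Theory 60, 4999 (2014).

[15] R.-D. Buhai, J. Ding and S. Tiegel, Computational-statistical gaps for improper learning in sparse linear regression, arXiv:2402.14103 (2024).

[16] J. Kelner, F. Koehler, R. Meka and D. Rohatgi, Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps, COLT (2024).

[17] H. Lin, V. Mirrokni and D. P. Woodruff, The condition-number barrier in sparse least squares, arXiv:2608.02588 (2026).

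[18] P. Raghavendra, Optimal algorithms and inapproximability results for every CSP?, STOC (2008).

[19] S. Arora and S. Kale, A combinatorial, primal-dual approach to semidefinite programs, STOC (2007).

[20] F. Brandão, R. Kueng and D. Stilck França, Fast and robust quantum state tomography from few basis measurements, arXiv:2009.08216 (2020).

[21] L. Trevisan, M. Tulsiani and S. Vadhan, Regularity, boosting, and efficiently simulating every high-entropy distribution, CCC (2009).

[22] C. Dwork, M. Kim, O. Reingold, G. Rothblum and G. Yona, Outcome indistinguishability, STOC (2021).

[23] B. Barak, P. Kothari and D. Steurer, Quantum entanglement, sum of squares, and the log rank conjecture, STOC (2017).

[24] A. Brown, P. R. Halmos and A. L. Shields, Cesàro operators, Acta Sci. Math. (Szeged) 26, 125 (1965).
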